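# Stochastic Gradient Descent outperforms small-step Gradient Descent by an unbounded factor in the logarithmic-time recovery of an encrypted signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kamali and Urbani found numerically that Stochastic Gradient Descent (SGD) recovers a quadratically encrypted signal with about 20% fewer measurements than Gradient Descent (GD). We ask how large this gain can be. We consider even Gaussian encryptions with covariance $\xi$ and a fixed quadratic share of the variance. Both algorithms run on the sphere with the same small constant learning rate, in the high-dimensional limit. Recovery must occur in a time logarithmic in the initial overlap. We prove that SGD with a suitable batch size succeeds at a sample complexity independent of the non-quadratic part of $\xi$. If the coefficients of $\xi$ have a power-law tail, GD fails up to a sample complexity of order $\xi''(1)$, which can be arbitrarily large. Both bounds are tight, the second up to a logarithmic factor.

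## Introduction

Mini-batches make a gradient cheap to evaluate, and they also make it noisy. It is widely believed that this noise helps on non-convex losses. Kamali and Urbani [1] tested this on the recovery of an $N$-dimensional signal from $\alpha N$ random quadratic measurements. Integrating the equations of dynamical mean field theory (DMFT), they extrapolated a threshold $\alpha\simeq2.28$ for GD and $\alpha\simeq1.84$ for SGD with batch fraction $0.1$. Their measurements belong to Fyodorov's family of Gaussian encryptions [2], so one can ask how large the ratio of the two thresholds can become in this family.

Statistical physics suggests a mechanism. In the spiked matrix-tensor model, gradient flow is predicted to settle on marginally stable states. It then finds the signal when an eigenvalue detaches from the bulk of their Hessian [3], while Langevin dynamics has a different threshold [4]. Related Hessian transitions are studied in [5,6]. We borrow this picture. The difficulty is that a proof must control arbitrarily long times, whereas rigorous derivations of DMFT [7–9] describe a fixed time horizon. Convergence to the marginal energy is known for low-temperature Langevin dynamics in pure spherical models [10], where thermal noise is available.

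In optimization theory, noise is known to remove the effect of shallow wiggles on a well-behaved loss [11,12]. Separations between SGD and GD are known for specially constructed losses and models [13,14]. In single-index models, full-batch GD can instead beat one-pass SGD [15]. These results do not concern multi-pass SGD in a mean-field glassy landscape.

Here we analyze the DMFT equations without integrating them numerically. We show that the threshold for logarithmic-time recovery is set by the curvature of the random landscape for GD, and by its amplitude for SGD. Their ratio is therefore unbounded, and we determine it up to a logarithmic factor.

## The model and the algorithms

The signal is a unit vector $x^*\in\mathbb R^N$. There are $M$ measurements $y_\mu=F_\mu(x^*)$, with $M/N\to\alpha$ and

$$F_\mu(x)=\sum_{k=2,4,6,\dots}\sqrt{c_k}\,\langle J^{\mu,k},x^{\otimes k}\rangle .$$

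The tensors $J^{\mu,k}$ have independent standard Gaussian entries. Each $F_\mu$ thus has covariance $\xi(x\cdot x')$, where $\xi(q)=\sum_kc_kq^k$. We always assume

$$\xi(1)=1,\qquad c_2>0,\qquad B:=\sum_kk^3\sqrt{c_k}<\infty .$$

Up to normalization and diagonal entries, [1] treats $\xi(q)=q^2$. We say that $\xi$ has a *power-law tail* if $\sum_{k>n}c_k\ge n^{-D}$ for some $D$ and all large $n$.

The residuals are $r_\mu(x)=F_\mu(x)-y_\mu$ and the loss is $L(x)=|r(x)|^2/2N$. As in [1,16], batches are drawn with independent Bernoulli variables $\sigma_\mu(t)$ of mean $b\in(0,1]$. Put

$$u_\mu(t)=\frac{\sigma_\mu(t)}b\,r_\mu(x_t),\qquad g_t=\frac1N\sum_\mu u_\mu(t)\nabla F_\mu(x_t),\qquad g_t^\perp=g_t-(g_t\cdot x_t)x_t .$$

The algorithm with learning rate $\eta$ is

$$x_{t+1}=\frac{x_t-\eta g_t^\perp}{|x_t-\eta g_t^\perp|}.\tag{1}$$

GD is the case $b=1$. We keep the iterates on the sphere, as in the estimator of [2], whereas [1] leaves the norm free.

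We follow the protocol of [1]. The initial point is independent of the tensors and has overlap $m_0>0$ with the signal, and the limit $N\to\infty$ is taken first. Write $m_t$ for the limit of $x_t\cdot x^*$. The relaxation time is

$$\tau(m_0)=\eta\min\{t:\ 2-2|m_t|<0.15\}.$$

An algorithm *recovers in logarithmic time* if $\tau(m_0)=O(\log(1/m_0))$ as $m_0\to0$. This requires a small overlap to be amplified at a positive exponential rate. All thresholds below refer to this notion. The thresholds in [1] are instead extrapolated at the fixed value $m_0=10^{-4}$.

## Dynamical mean field theory

In the limit, the iterates are described by unit vectors $x_t$ in a Hilbert space, with $m_t=x_t\cdot x^*$ and $C(t,s)=x_t\cdot x_s$. There is also a response $R(t,s)$, which vanishes for $t\le s$. Define the lower triangular matrices

$$U(t,s)=\xi'(C(t,s))R(t,s),\qquad \Lambda=(I+U)^{-1}.$$

Let $f_*,f_0,f_1,\dots$ be centered Gaussian variables whose covariance $\Xi$ is $\xi$ applied to the overlaps of $x^*,x_0,x_1,\dots$. A typical residual obeys

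$$r_t=f_t-f_*-\sum_{s<t}U(t,s)u_s,\qquad u_t=\sigma_tr_t/b ,$$

with independent selection variables $\sigma_t$. The variables $\omega_t=u_t-r_t$ are orthogonal to one another and to all the $f$'s. They have variance $\nu_t=\frac{1-b}b\,\mathbb Er_t^2$, and

$$u_t=\sum_{s\le t}\Lambda(t,s)(f_s-f_*+\omega_s).\tag{2}$$

Next set

$$K(t,s)=\alpha\,\mathbb E[u_tu_s],\qquad \Theta(t,s)=K(t,s)\xi'(C(t,s)),\qquad \theta_t=\alpha\sum_{s\le t}\Lambda(t,s),$$

$$\Sigma(t,s)=K(t,s)\xi''(C(t,s))R(t,s)-\alpha\Lambda(t,s)\xi'(C(t,s))\qquad(s<t).$$

Let $\zeta_0,\zeta_1,\dots$ be vectors orthogonal to $x^*$ and $x_0$, with Gram matrix $\Theta$. The effective gradient is

$$-g_t=\zeta_t+\theta_t\xi'(m_t)x^*-\alpha\xi'(1)x_t+\sum_{s<t}\Sigma(t,s)x_s .\tag{3}$$

With $\eta_t=\eta(1+\eta^2|g_t^\perp|^2)^{-1/2}$ and $a_t=\eta_t[\eta^{-1}+g_t\cdot x_t-\alpha\xi'(1)]$, the update (1) becomes

$$x_{t+1}=a_tx_t+\eta_t\Big[\zeta_t+\theta_t\xi'(m_t)x^*+\sum_{s<t}\Sigma(t,s)x_s\Big].\tag{4}$$

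Finally, $R(t,s)$ is the coefficient of $\zeta_s$ in $x_t$:

$$R(t+1,s)=a_tR(t,s)+\eta_t\Big[\delta_{ts}+\sum_{s'<t}\Sigma(t,s')R(s',s)\Big].\tag{5}$$

These equations are causal, so they define all quantities by recursion.

**Proposition.** *At fixed times, the overlaps among $x^*,x_t,g_t$ converge in probability to those of the effective process. The same holds for the empirical second moments of $y$, $r(x_t)$ and $u(t)$, where $y$ corresponds to $f_*$.*

The proof is in Appendix A.

## Results

The letter $A$ denotes constants that depend only on a positive lower bound for $c_2$. "Small $\eta$" means $\eta\le\eta_0(\xi,\alpha)$, where $\eta_0>0$ does not depend on $m_0$.

**Theorem 1 (SGD).** *Let $\alpha\ge A$, let $\eta$ be small, and choose $b$ so that*

$$\eta\,\frac{1-b}{b}=\frac{c_2}{10\,\xi'(1)} .$$

*Then, for all $0<m_0\le1/2$,*

$$\tau(m_0)\le\frac{20}{c_2\alpha}\log\frac1{m_0}.\tag{6}$$

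The memory kernel $\Sigma$ is large when $\xi$ contains high degrees. However, the batch noise makes $1-C(t,s)$ grow linearly with $t-s$. Time integrals of $\xi'(C)$ and $(1-C)\xi''(C)$ are then controlled by $\xi(1)=1$, whatever the degrees.

**Theorem 2 (GD).** *Suppose that $\xi$ has a power-law tail and that*

$$\alpha\le\frac{\xi''(1)}{\xi''(0)^2}.$$

*Let $b=1$ and let $\eta$ be small. As $m_0\to0$, one has $|m_t|\le m_0^{1-o(1)}$ for all $t$ with $\eta t\le(\log(1/m_0))^{1.05}$. In particular, GD does not recover in logarithmic time.*

No noise is added to GD in this theorem. The main step, Lemma 3 below, shows that GD spends a vanishing fraction of its time at points where the bulk of the Hessian is appreciably unstable. In the stated range of $\alpha$, the signal cannot pull an eigenvalue out of that bulk.

The next result shows that the gap cannot be much larger.

**Theorem 3.** *(a) If $\alpha<1/\xi''(0)$, then $\sup_t|m_t|=O(m_0)$ as $m_0\to0$, for every $\eta$ and $b$.*

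*(b) If $\alpha\ge A\,\xi''(1)\log B$ and $\eta$ is small, then GD satisfies (6).*

For a concrete example, take an even $p\ge2$, a number $0<\epsilon\le1/2$, and

$$\xi(q)=(1-\epsilon)q^2+\epsilon\,q^p\,\frac{\sum_{j\ge1}j^{-10}q^{2j}}{\sum_{j\ge1}j^{-10}} .$$

This $\xi$ has a power-law tail, $\epsilon p^2\le\xi''(1)=O(p^2)$ and $B=O(p^3)$. For $\epsilon=1/2$ and small $\eta$, the theorems give the following ranges for logarithmic-time recovery, with $A$ an absolute constant.

| | fails for | succeeds for |
|---|---|---|
| SGD, with $b$ as in Theorem 1 | $\alpha<1$ | $\alpha\ge A$ |
| GD | $\alpha\le p^2/2$ | $\alpha\ge Ap^2\log p$ |

The ratio of the thresholds is therefore $p^{2+o(1)}$. It also diverges if $\epsilon\to0$ while $\epsilon p^2\to\infty$. Arbitrarily large ratios thus occur for encryptions that differ from the quadratic one in an arbitrarily small fraction of their variance.

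## Discussion

For a fixed quadratic share and a power-law tail, mini-batches lower the logarithmic-time threshold by a factor of order $\xi''(1)$, up to the factor $\log B$. The comparison uses the same loss, the same small constant learning rate and independent batches, as in [1].

Several questions remain open. Theorem 2 excludes exponential amplification of the overlap, but not recovery on longer time scales. It does not cover learning rates so large that GD stops being a descent method. The tail assumption is used only in Lemma 3, and we do not know whether it can be removed. Finally, our constants are not sharp, so the results neither confirm nor contradict the values $1.84$ and $2.28$ of [1].

## Appendix A: Derivation of the DMFT equations

By the Sudakov–Fernique inequality, a standard Gaussian tensor in $\mathbb R^M\otimes(\mathbb R^N)^{\otimes k}$ has expected injective norm at most $\sqrt M+k\sqrt N$. Summing over $k$ and using Gaussian concentration gives, with probability tending to one,

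$$\sup_{|x|\le1}\|\partial^jF(x)\|\le2B(1+\sqrt\alpha)\sqrt N,\qquad j=0,1,2.\tag{7}$$

We use Gaussian conditioning [17], with a regularization as in [18]. Condition on $x^*$, $x_0$ and the batches. The algorithm observes $F(x^*),F(x_0),g_0,F(x_1),g_1,\dots$ in this order. Each is a linear function of $F$, chosen from the earlier observations. Add independent Gaussian noise to every coordinate, of variance $\varepsilon$ for values of $F$ and $\varepsilon/N$ for gradients. Correspondingly, add $\varepsilon I$ to $\Xi$ and $\Theta$ in the effective process, and call the results $\Xi_\varepsilon$ and $\Theta_\varepsilon$. We measure vectors in $\mathbb R^M$ by $|\cdot|/\sqrt N$ and vectors in $\mathbb R^N$ by $|\cdot|$.

We show by induction that, up to errors $o(1)$ in probability, the observed values are $f_*$ and $f_t-\sum_sU(t,s)u(s)$, and the observed gradients are given by (3). Here the $M$ coordinates of $(f_s)_s$ are independent $N(0,\Xi_\varepsilon)$ vectors. The $N$ coordinates of $(\zeta_s)_s$ are independent $N(0,\Theta_\varepsilon/N)$ vectors, independent of the $f$'s.

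Given the observations so far, the conditional mean of $F$ has the form

$$\hat F(x)=\sum_s\xi(x\cdot x_s)\,p_s+\sum_s\xi'(x\cdot x_s)(x\cdot z_s)\,u(s),\qquad p_s\in\mathbb R^M,\quad z_s\in\mathbb R^N .$$

The first sum runs over the observed values, including $s=*$, and the second over the observed gradients. The coefficients are fixed by requiring that

$$\hat F(x_s)+\varepsilon p_s\qquad\text{and}\qquad\frac1N\sum_\mu u_\mu(s)\nabla\hat F_\mu(x_s)+\varepsilon z_s$$

equal the corresponding observations. In our norms this linear system is $\varepsilon I$ plus a bounded Gram operator, so its inverse is bounded.

Try $p=\Xi_\varepsilon^{-1}f$ and $z=-\Theta_\varepsilon^{-1}\zeta$. The induction hypothesis, (2) and the law of large numbers give

$$x_t\cdot z_s\to-R(t,s),\qquad u(t)\cdot p_s/N\to\alpha\Lambda(t,s),\qquad u(t)\cdot p_*/N\to-\theta_t .$$

Substituting these limits reproduces all past observations up to $o(1)$. The true coefficients are therefore within $o(1)$ of this choice.

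The same substitution gives the conditional mean of the next observation. It is the claimed expression, with the new $f_t$ or $\zeta_t$ replaced by its linear regression on the earlier ones.

It remains to find the conditional covariance. On vectors $p_s$ orthogonal to all the $u$'s, the linear system acts as the empirical version of $\Xi_\varepsilon\otimes I$. On vectors $z_s$ orthogonal to $x^*$ and all iterates, it acts as the empirical version of $\Theta_\varepsilon\otimes I$. Outside a subspace of bounded dimension, the conditional covariance is thus a multiple of the identity, given by the Schur complement in $\Xi_\varepsilon$ or $\Theta_\varepsilon/N$. That subspace contributes $o(1)$. This supplies the independent part of the new $f_t$ or $\zeta_t$ and completes the induction.

By (7), a fixed number of steps depends on the added noise in a Lipschitz way, uniformly in $N$. The effective recursion is continuous in $\varepsilon$. Letting $\varepsilon\to0$ proves the Proposition. ∎

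## Appendix B: Proof of Theorem 1

Put $\delta=c_2/10$, $h=\eta\alpha$, $\kappa=10^{-4}\delta$ and $\ell_j=\min(hj,1)$. In this appendix, the constants in $O(\cdot)$ are of the same type as $A$. The symbol $o(1)$ refers to $\eta\to0$ at fixed $\xi$ and $\alpha$, uniformly in $t$ and $m_0$.

Define $\lambda_s$ by $1-h\lambda_s=a_s+\eta_s\sum_{s'<s}\Sigma(s,s')$. Then (4) reads

$$x_{s+1}-x_s=-h\lambda_sx_s+\eta_s\Big[\zeta_s+\theta_s\xi'(m_s)x^*+\sum_{s'<s}\Sigma(s,s')(x_{s'}-x_s)\Big].\tag{8}$$

Consider the following statements at time $t$. They are empty at $t=0$.

- **(H1)** The numbers $\rho_j=\max_{s+j\le t}|R(s+j,s)|/\eta_s$ satisfy $\rho_j\le2$ and $h\sum_j\rho_j\le20/\delta$.
- **(H2)** $|C(s+j,s)|\le\bar C_j:=\sqrt{1-\kappa\ell_j}$ whenever $s+j\le t$.
- **(H3)** For all $s<t$,
$$\eta_s\ge\frac\eta2,\qquad\frac\delta{10}\le\lambda_s\le15,\qquad\frac14\le\mathbb Er_s^2\le3,\qquad1+\delta h\le\frac{m_{s+1}}{m_s}\le1+30h .$$

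We show that they pass from $t$ to $t+1$ as long as $m_t\le0.925$. The lower bound on $m_{s+1}/m_s$ then gives (6). We will use that, for $0<m\le0.925$,

$$1-\xi(m)\ge1-m^2>0.14,\qquad\xi'(m)\le14,\qquad2c_2\le\xi'(m)/m\le27.\tag{9}$$

**Step 1: the memory.** Uniformly in $\xi$,

$$\xi'(\bar C_j)\le\frac A{\ell_j},\qquad\xi''(\bar C_j)\le\frac A{\ell_j^2},\qquad h\sum_{1\le j\le1/h}\big[\xi'(\bar C_j)+\ell_j\xi''(\bar C_j)\big]\le A.\tag{10}$$

For $\xi=q^k$ this follows from $\bar C_j\le e^{-\kappa\ell_j/2}$, $\sum_{j\ge1} e^{-aj}\le1/a$ and $\sum_{j\ge1} je^{-aj}\le1/a^2$. The general case follows by averaging with the weights $c_k$.

We have $|U(s+j,s)|\le\bar U_j:=\eta\rho_j\xi'(\bar C_j)$. By (H1) and (10),

$$\sum_j\bar U_j\le A/\alpha,\qquad\bar U_j\le A\eta\,\xi'(1),\qquad\bar U_j\le A\eta/\ell_j .$$

For $j\ge1$, $|\Lambda(s+j,s)|$ is bounded by the sum of convolution powers $\bar\Lambda_j=\sum_{n\ge1}(\bar U^{*n})_j$. For large $\alpha$, the sequence $\bar\Lambda$ obeys the same three bounds. For the third bound, use $\ell_{i+j}\le\ell_i+\ell_j$.

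Our choice of $b$ gives $\nu_s=\delta\,\mathbb Er_s^2/(\eta\xi'(1))$, so $\nu_s\bar\Lambda_j\le A$ for $s<t$. By (2), at all times up to $t$,

$$\mathbb Er_s^2=2-2\xi(m_s)+O(1/\alpha),\qquad\theta_s=\alpha+O(1),\qquad|K(s,s')|\le A\alpha\quad(s\ne s').\tag{11}$$

In particular $1/4\le\mathbb Er_t^2\le3$. Equation (2) also gives $K\succeq\alpha(\min_s\nu_s)\|I+U\|^{-2}I$, and $\|U\|\le A/\alpha$. By the Schur product theorem,

$$\eta^2\Theta\succeq\frac{h\delta}8I,\qquad\text{while}\qquad\eta^2\Theta(s,s)=\frac{h\delta\,\mathbb Er_s^2}{1-b}.\tag{12}$$

Finally, $|\Sigma(s+j,s)|\le\bar\Sigma_j:=Ah\rho_j\xi''(\bar C_j)+\alpha\bar\Lambda_j\xi'(\bar C_j)$. Splitting the sum at $j=1/h$ and using (10) gives

$$\sum_j\ell_j\bar\Sigma_j\le A.\tag{13}$$

**Step 2: the overlap.** For $s\le t$ we have $x_t\cdot\zeta_s=\sum_{s'<t}R(t,s')\Theta(s',s)$. The terms with $s'\ne s$ sum to $O(1)$, by (H1), (10) and (11). The term $s'=s$ is $O(\alpha)$ by (12), and it is absent when $s=t$.

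Let $Y=h^{-1}\max_{s<t}|C(t,s+1)-C(t,s)|$. Then $|C(t,s-j)-C(t,s)|\le(Y+2)\ell_j$. Taking the scalar product of (8) with $x_t$ and using (13) gives $Y\le A+A(Y+2)/\alpha$. Hence $Y\le A$.

In (3), every term except $\zeta_t$ stays bounded as $\eta\to0$, and so does $x_t\cdot\zeta_t$. By (12),

$$\eta_t/\eta=1+o(1),\qquad|x_{t+1}-x_t|^2=h\delta\,\mathbb Er_t^2\,(1+o(1)).$$

Now take the scalar product of (8), at $s=t$, with $x_t$. The left side is $-\frac12|x_{t+1}-x_t|^2$, so

$$\lambda_t=\delta(1-\xi(m_t))+m_t\xi'(m_t)+O(1/\alpha)+o(1).$$

By (H3), $|m_{t-j}-m_t|\le30\ell_jm_t$. The scalar product of (8) with $x^*$ therefore gives

$$\frac{m_{t+1}-m_t}{hm_t}=(1-m_t^2)\frac{\xi'(m_t)}{m_t}-\delta(1-\xi(m_t))+O(1/\alpha)+o(1).$$

By (9), these estimates extend (H3) to $s=t$ when $\alpha$ is large and $\eta$ is small.

**Step 3: the response.** Fix $s$ and put $\psi_j=R(s+j,s)/\eta_s$, so that $\psi_1=1$ and $\psi_j=0$ for $j\le0$. For $1\le j\le t-s$, equation (5) gives

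$$\psi_{j+1}=(1-h\lambda_{s+j})\psi_j+e_j,\qquad|e_j|\le\eta\sum_i\bar\Sigma_i|\psi_{j-i}-\psi_j| .$$

Let $\bar e_j$ and $\bar d_j$ be the maxima over $s$ of $|e_j|$ and $|\psi_{j+1}-\psi_j|$. Then $\bar d_0=1$ and $\bar d_j\le15h\rho_j+\bar e_j$ for $j\ge1$. The sum over $j$ of $\max_s|\psi_{j-i}-\psi_j|$ is bounded both by $i\sum_j\bar d_j$ and by $2\sum_j\rho_j$. Hence, by (13) and (H1),

$$\sum_j\bar e_j\le\frac A\alpha\Big(\sum_j\bar d_j+2h\sum_j\rho_j\Big)\le\frac A\alpha\Big(1+\sum_j\bar e_j\Big).$$

For large $\alpha$ this gives $\sum_j\bar e_j\le1/10$. Solving the recursion with $\lambda_{s+j}\ge\delta/10$ yields $\rho_j\le1.1$ and $h\sum_j\rho_j\le11/\delta$ at time $t+1$. This proves (H1). Using $\lambda_{s+j}\le15$, it also yields $\psi_j\ge1/2$ for $1\le j\le1/(40h)$.

**Step 4: decorrelation.** For $s\le s'\le t$, the coefficient of $\zeta_{s'}$ in $x_{t+1}-C(t+1,s)x_s$ is $R(t+1,s')$. By (12) and Step 3,

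$$1-C(t+1,s)^2\ge\frac{h\delta}{8\eta^2}\sum_{s'=s}^tR(t+1,s')^2\ge\frac\delta{128}\min\Big(h(t+1-s),\frac1{50}\Big)\ge\kappa\,\ell_{t+1-s}.$$

This proves (H2) and closes the induction. ∎

## Appendix C: Proof of Theorem 2

Let $b=1$ and $m_0\le1/2$. Here $c$ and $D$ denote positive constants that may depend on $\xi,\alpha,\eta$, but not on $m_0$ or on time.

Put $d_t=|x_{t+1}-x_t|$ and let $L_t=K(t,t)/2$ be the limiting loss. By (7), the maps $L$, $\nabla L$ and $r/\sqrt N$ are bounded and Lipschitz, uniformly in $N$. For small $\eta$ the standard descent estimates hold, and they pass to the limit:

$$L_t-L_{t+1}\ge c\,d_t^2,\qquad\sum_td_t^2\le D,\qquad\frac{d_t}2\le d_{t+1}\le2d_t,\qquad|L_t-L_s|\le D\min_\pm|x_t\pm x_s|.\tag{14}$$

The last bound uses that $L$ is even. Also $d_0\ge c$, because $|g_0^\perp|\ge|\zeta_0|\ge c$.

### An operator form of the equations

We remove the memory by passing to a full Fock space, a standard tool of free probability [19]. Choose vectors $v_t\in\mathfrak v$ and $w_t\in\mathfrak w$ in real Hilbert spaces, with Gram matrices $\xi'(C(t,s))$ and $K(t,s)\xi''(C(t,s))$ respectively. On $\mathfrak h=\mathfrak w\oplus(\mathfrak v\otimes\mathfrak v)$ define

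$$\beta_t=w_t\oplus\sqrt\alpha\,(v_t\otimes v_t),\qquad Q_t=0\oplus(v_tv_t^{\mathsf T}\otimes I).$$

Let $\mathcal F=\mathbb R\Omega\oplus\mathfrak h\oplus\mathfrak h^{\otimes2}\oplus\cdots$, and let $P$ be the projection on the unit vector $\Omega$. Let $S_t\psi=\beta_t\otimes\psi$. Let $Q_t$ act on the leftmost tensor factor, with $Q_t\Omega=0$. Define the self-adjoint operators

$$V_t=S_t+S_t^*-Q_t,\qquad W_t=a_t+\eta_tV_t .$$

The operator $W_t$ plays the role of the bulk of the Jacobian of one step. The Lipschitz bounds above and $\xi'''(1)<\infty$ give, for small $\eta$,

$$\tfrac12\preceq W_t\preceq2,\qquad\|W_t-W_s\|\le D|x_t-x_s|.\tag{15}$$

Put $\vartheta_t=\theta_t\xi'(m_t)/m_t$, extended by continuity at $m_t=0$.

**Lemma 1.** *For $s<t$,*

$$R(t,s)=\eta_s\langle\Omega,W_{t-1}\cdots W_{s+1}\Omega\rangle,\qquad|\Lambda(t,s)|\le\eta\,\xi'(1)\prod_{s<s'<t}\|W_{s'}\| .$$

*Moreover $m_t=\langle\Omega,\psi_t\rangle$, where $\psi_0=m_0\Omega$ and $\psi_{t+1}=(W_t+\eta_t\vartheta_tP)\psi_t$.*

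*Proof.* Call the claimed expression for the response $\hat R$. Let $W_t^\perp$ be the compression of $W_t$ to $\Omega^\perp$. Consider an evolution by the operators $W_t$ whose initial condition and sources are multiples of $\Omega$. Eliminating the component in $\Omega^\perp$ leaves a scalar recursion of the form (5), with memory kernel

$$\hat\Sigma(t,s)=\eta_s\langle\beta_t,W^\perp_{t-1}\cdots W^\perp_{s+1}\beta_s\rangle .$$

Splitting off the rightmost factor identifies $\Omega^\perp$ with $\mathcal F\otimes\mathfrak h$. Under this identification, $W_t^\perp=W_t\otimes I-\eta_tP\otimes Q_t$. Expanding in the second term gives

$$\hat\Sigma(t,s)=\sum_{n\ge0}(-1)^n\sum_{s<s_1<\dots<s_n<t}\hat R(t,s_n)\cdots\hat R(s_1,s)\,\langle\beta_t,Q_{s_n}\cdots Q_{s_1}\beta_s\rangle .$$

Suppose that $\hat R=R$ up to time $t$. The right side then equals

$$K(t,s)\xi''(C(t,s))R(t,s)+\alpha\xi'(C(t,s))\,(U-U^2+\cdots)(t,s)=\Sigma(t,s).$$

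Hence $\hat R=R$ at time $t+1$, and by induction at all times.

The claim on $m_t$ follows by projecting (4) on $x^*$. For the bound on $\Lambda$, replace $\beta_t$ and $\beta_s$ by $v_t\otimes v$ and $v_s\otimes v$, where $v$ is a unit vector. The same expansion then gives $-\Lambda(t,s)$. ∎

**Lemma 2.** *For all $t$ and all $n\ge1$,*

$$W_t+\eta_t|w_t|P\preceq\|W_t\|,\qquad\langle\Omega,W_t^n\Omega\rangle\ge c\,n^{-6}\|W_t\|^n .$$

*Proof.* Drop the index $t$ from the operators and vectors. For $\chi>0$ put

$$Z(\chi)=\frac1\chi+\langle\beta,(Q+1/\chi)^{-1}\beta\rangle=\frac1\chi+|w|^2\chi+\frac{\alpha\xi'(1)^2\chi}{1+\xi'(1)\chi},\qquad e=\inf_{\chi>0}Z(\chi).$$

With $\psi^\perp=(I-P)\psi$, we have $\langle\psi,V\psi\rangle=2\langle\beta\otimes\psi,\psi^\perp\rangle-\langle\psi^\perp,Q\psi^\perp\rangle$. Completing the square gives $V+P/\chi\preceq Z(\chi)$. Since $Z$ increases for $\chi\ge1/|w|$, it follows that

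$$V+|w|P\preceq e.\tag{16}$$

Let $\pi$ be the spectral measure of $V$ at $\Omega$, and let $G(z)=\int(z-\lambda)^{-1}\pi(d\lambda)$ for $z>e$. The compression of $V$ to $\Omega^\perp$ is $V\otimes I-P\otimes Q$. The Schur complement formula therefore gives $1/G=z-\langle\beta,(Q+1/G)^{-1}\beta\rangle$, that is, $Z(G(z))=z$.

For $0<\varepsilon\le1$, the point $\chi=G(e+\varepsilon)$ is at least $c$. On $[c,\infty)$ we have $|Z''|\le D$ and $Z\ge e$. Since $Z(\chi)=e+\varepsilon$ and $Z'(\chi)<0$, Taylor's formula gives $|Z'(\chi)|\le D\sqrt\varepsilon$. Hence

$$\int\frac{\pi(d\lambda)}{(e+\varepsilon-\lambda)^2}=\frac1{|Z'(\chi)|}\ge\frac c{\sqrt\varepsilon}.$$

The region $\lambda<e-1/n$ contributes at most $n^2$. Taking $\varepsilon$ to be a small constant times $n^{-4}$ gives $\pi([e-1/n,e])\ge cn^{-6}$.

Thus $\|W_t\|=a_t+\eta_te$. The first claim follows from (16). The second follows from the bound on $\pi$ and $W_t\succeq1/2$. ∎

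### Gradient Descent avoids unstable bulk spectra

Random perturbations are known to expel a trajectory from a saddle [20]. Here the high-degree components of $F$ take their place.

**Lemma 3.** *If $\xi$ has a power-law tail, then for every $\alpha$ and all $T\ge2$,*

$$\Pi_T:=\prod_{t<T}\max(1,\|W_t\|)\le\exp\big(D\,T^{19/20}\log T\big).$$

*Proof.* We may assume that $T$ is large. Put $n=\lceil T^{1/20}\rceil$. Call a time $t<T$ *slow* if $d_s\le n^{-9}$ for all $t\le s\le t+n$. By (14), at most $Dn^{19}$ times are not slow, and each contributes a factor of at most $2$. It therefore suffices to prove, for slow $t$, that

$$\log\|W_t\|\le D\,n^{-1}\log T.\tag{17}$$

Let $t$ be slow. By (15), $\|W_s-W_t\|\le Dn^{-8}$ for $t\le s\le t+n$. The product $W_{t+n}\cdots W_{t+1}$ thus differs from $W_t^n$ by at most $Dn^{-7}\|W_t\|^n$ in norm. Lemmas 1 and 2 give

$$R(t+n+1,t)\ge c\,n^{-6}\|W_t\|^n.\tag{18}$$

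*First case: $d_t\ge T^{-2}$.* By (14), $K(t,t)\ge cT^{-4}$ and $|L_s-L_t|\ge cT^{-4}$ for all $s\ne t$. The last bound in (14) then gives $1-C(s,t)^2\ge cT^{-8}$.

Put $j=T^9$. For each $s\le t+n$ with $s\ne t$, normalize the component of $x_t^{\otimes j}$ orthogonal to $x_s^{\otimes j}$. Take the tensor product of these unit vectors and pad it with copies of $x_t$. For every $k\ge2T^{10}$, this produces a unit tensor of order $k$ orthogonal to all these $x_s^{\otimes k}$. Its squared overlap with $x_t^{\otimes k}$ is

$$\prod_{s\ne t}\big(1-C(s,t)^{2j}\big)\ge(1-e^{-cT})^{2T}\ge\tfrac12 .$$

Let $E_t$ be the matrix whose only nonzero entry is a $1$ in position $(t,t)$. On the times up to $t+n$, we have shown that the entrywise power of $C$ satisfies $C^{\circ k}\succeq E_t/2$. The Schur product theorem and the tail assumption give

$$\Theta=\sum_kkc_k\,K\circ C^{\circ(k-1)}\succeq\tfrac12K(t,t)\Big(\sum_{k>2T^{10}}c_k\Big)E_t\succeq T^{-D}E_t .$$

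Consequently

$$1=|x_{t+n+1}|^2\ge\Big|\sum_sR(t+n+1,s)\zeta_s\Big|^2\ge T^{-D}R(t+n+1,t)^2 .$$

Together with (18), this proves (17).

*Second case: $d_t<T^{-2}$.* Let $t'<t$ be the last earlier time with $d_{t'}\ge T^{-2}$. It exists because $d_0\ge c$. By (14), $d_{t'}\le2T^{-2}$. Thus $t'$ is slow and $|x_t-x_{t'}|\le2/T$. The first case, applied at $t'$, and (15) prove (17). ∎

### The overlap

Take $T=\lceil\eta^{-1}(\log(1/m_0))^{1.05}\rceil$. Since $1.05\times19/20<1$, Lemma 3 gives $\Pi_T=m_0^{-o(1)}$. We prove by induction that $|m_t|\le2m_0\Pi_T$ for $t\le T$, when $m_0$ is small.

Multiplying (2) by $f_*$ and averaging gives

$$\theta_t=-\alpha\,\mathbb E[r_tf_*]+\alpha\sum_{s\le t}\Lambda(t,s)\xi(m_s).\tag{19}$$

The first term is at most $\sqrt{\alpha K(t,t)}$ in absolute value. By Lemma 1 and the induction hypothesis, the second is at most $DT\Pi_T^3m_0^2\le m_0$. Since $\xi'(m)/m=\xi''(0)+O(m^2)$,

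$$|\vartheta_t|\le\xi''(0)\sqrt{\alpha K(t,t)}+Dm_0\le\sqrt{\xi''(1)K(t,t)}+Dm_0=|w_t|+Dm_0 .$$

The second inequality is the assumption on $\alpha$. For small $\eta$, (15) and Lemma 2 now give

$$0\preceq W_t+\eta_t\vartheta_tP\preceq\|W_t\|+Dm_0 .$$

The same holds at all earlier times. By Lemma 1, $|m_{t+1}|\le m_0\Pi_Te^{DTm_0}\le2m_0\Pi_T$. This closes the induction and proves Theorem 2. ∎

## Appendix D: Proof of Theorem 3

**(a)** The argument adapts the message-passing bound on first-order methods [21]. Let $q_t$ be the squared norm of the projection of $x^*$ on the span of $x_0,\dots,x_t$, and suppose $q_t<1$. The vector $m=(m_s)_{s\le t}$ satisfies $mm^{\mathsf T}\preceq q_tC$. Take entrywise powers and apply Cauchy–Schwarz over the degrees. With functions applied entrywise, this gives

$$\xi(m)\xi(m)^{\mathsf T}\preceq\xi(q_t)\,\xi(C),\qquad\xi'(m)\xi'(m)^{\mathsf T}\preceq\xi'(q_t)\,\xi'(C).$$

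By the first inequality, $f_*$ has conditional variance at least $1-\xi(q_t)$ given $f_0,\dots,f_t$. Hence (2) implies $\theta\theta^{\mathsf T}\preceq\alpha K/(1-\xi(q_t))$. Taking the Schur product with the second inequality, the vector $\gamma_s=\theta_s\xi'(m_s)$ satisfies

$$\gamma\gamma^{\mathsf T}\preceq\frac{\alpha\xi'(q_t)}{1-\xi(q_t)}\,\Theta .$$

The iterates up to time $t+1$ lie in the span of $x_0$ and the vectors $\zeta_s+\gamma_sx^*$. A unit vector in this span has a component orthogonal to $x^*$ of norm at most one. Cauchy–Schwarz therefore gives

$$q_{t+1}\le\frac{m_0^2}{1-m_0^2}+\frac{\alpha\xi'(q_t)}{1-\xi(q_t)} .$$

The last term has slope $\alpha\xi''(0)<1$ at $q_t=0$. Thus $m_t^2\le q_t=O(m_0^2)$, uniformly in $t$.

**(b)** Put $h=\eta\alpha$ and $\delta=c_2/10$, and let $\varepsilon$ be a small absolute constant times $c_2$. For a fixed unit vector $x$ with $x\cdot x^*=m$, the quantities

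$$\frac{|r(x)|^2}M,\qquad\frac{r(x)\cdot y}M,\qquad\frac NM\,x\cdot\nabla L(x)$$

have means $2-2\xi(m)$, $\xi(m)-1$ and $\xi'(1)-m\xi'(m)$. Each is an average of $M$ independent products of two Gaussian variables, whose variances have product at most $8\xi''(1)$. By (7), each is $O(B^2)$-Lipschitz in $x$.

Apply Bernstein's inequality on a net of the sphere with $O(B^2/\varepsilon)^N$ points. For $\alpha\ge A\xi''(1)\log B$, all three quantities are then within $\varepsilon$ of their means, uniformly in $x$ and with probability tending to one. Using $\xi'(1)^2\le2\xi''(1)$, we obtain for small $\eta$

$$|a_t-1+hm_t\xi'(m_t)|\le2\varepsilon h,\qquad\|V_t\|\le2|\beta_t|+\xi'(1)\le\varepsilon\alpha,\qquad\|W_t\|\le1+3\varepsilon h .$$

Lemma 1 does not use the tail assumption. Write its vector as $\psi_t=m_t\Omega+\psi_t^\perp$. Suppose that $m_t\le0.925$, that $|\psi_t^\perp|\le m_t$, and that $m_{s+1}\ge(1+\delta h)m_s$ for $s<t$. Lemma 1 and a geometric sum give

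$$\sum_{s<t}|\Lambda(t,s)|\,\xi(m_s)\le A\xi'(1)/\alpha\le\varepsilon .$$

By (19), $|\theta_t/\alpha-1|\le2\varepsilon$. The recursion for $\psi_t$ then yields

$$\frac{m_{t+1}}{m_t}=1+h\Big[(1-m_t^2)\frac{\xi'(m_t)}{m_t}+O(\varepsilon)\Big],\qquad|\psi_{t+1}^\perp|\le(1+4\varepsilon h)m_t ,$$

with an absolute constant in $O(\varepsilon)$. By (9), $m_{t+1}\ge(1+\delta h)m_t\ge|\psi_{t+1}^\perp|$. This closes the induction and proves (6). ∎
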